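# How Much Must a Delay-Coordinate Map Distort an Attractor? Nearly Matching Bounds for Flows without Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takens' theorem recovers the topology of an attractor from a time series. We ask how well its distances can be recovered by the best possible measurement function. Consider an $L$-Lipschitz vector field on a compact invariant set $\mathbb A\subset\mathbb R^N$, observed by $p$ scalar sensors over a window of length $\tau$. Let $\Delta$ be Talagrand's functional $\gamma_{1,2}$ of $\mathbb A$, normalized by the diameter. Unless $L\tau$ is exponentially small in $\Delta/p$, every delay-coordinate map has bi-Lipschitz distortion at least $c\Delta/(pL\tau)$. If the flow has no equilibria, $p\le\Delta$ and $\tau\le1/L$, we construct Lipschitz sensors that attain this bound up to a constant factor and an additive term of order $\sqrt{\log d}$. Here $d$ is a finite-scale box-counting dimension, and the constant depends only on how slow the flow can be. Neither bound involves the ambient dimension, although the number of delays does. No stable rank condition or regularity of $\mathbb A$ is assumed. For one sensor and flows of bounded slowness, the worst-case optimal distortion is of exact order $d$, even when all windows are allowed.

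## 1 Introduction

### 1.1 Motivation and Contribution

Algorithms for nonlinear time series search for neighbors, count close pairs and fit local models. All of these operations use distances between delay vectors. The embedding theorems that justify them [13, 14] do not say how far those distances can be from the distances between the hidden states.

Eftekhari, Yap, Wakin and Rozell [5] asked when a delay-coordinate map can preserve geometry and when it cannot. They proved that a random measurement function gives a stable embedding if a quantity called the stable rank is large. That condition is sufficient only, and it must be verified for each system and each family of sensors. They left open what can be gained by optimizing the sensor and by using several sensors.

We answer these questions in terms of distortion, for flows without equilibria and windows up to the natural time scale of the vector field. The best distortion is governed by one metric invariant of the attractor. Our upper and lower bounds apply to each individual system, and the attractor may be a manifold or a fractal.

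### 1.2 Delay-Coordinate Maps and Their Distortion

Let $\mathbb A\subset\mathbb R^N$ be compact, with diameter $R>0$. Let $\phi_t$, $t\in\mathbb R$, be a flow on $\mathbb A$ generated by an $L$-Lipschitz vector field $X:\mathbb A\to\mathbb R^N$, where $L>0$. We write $x_t=\phi_t(x)$ and use $|\cdot|$ for Euclidean norms. We call $\mathbb A$ the attractor, although only its invariance is used. The *slowness* of the flow is the dimensionless number
$$\kappa=\frac{LR}{\min_{\mathbb A}|X|}.$$
It is finite exactly when there are no equilibria.

A measurement function $h:\mathbb A\to\mathbb R^p$ consists of $p$ scalar sensors. With sampling interval $T$ and $M$ delays, it defines
$$F_{h,T,M}(x)=\big(h(x),h(x_{-T}),\dots,h(x_{-(M-1)T})\big).$$
The *window* is $\tau=MT$. The *distortion* of $F=F_{h,T,M}$ is the least $K\in[1,\infty]$ such that, after rescaling $h$,
$$|x-y|\le|F(x)-F(y)|\le K|x-y|\qquad(x,y\in\mathbb A).\tag{1}$$
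In the notation of [5], $K^2$ is the best ratio $\epsilon_u/\epsilon_l$ of isometry constants. Let $K_p(\tau)$ be the infimum of the distortion over all $h:\mathbb A\to\mathbb R^p$ and all $T,M$ with $MT=\tau$.

### 1.3 Simplified Main Result

Section 3.1 defines the chaining dimension $\Delta$ and the covering exponent $d$ of $\mathbb A$. They satisfy $1\le\Delta\le Cd$ and $d\le2N$. For one sensor and a flow without equilibria, we prove
$$c\,\Delta\ \le\ K_1(1/L)\ \le\ C_\kappa\big(\Delta+\sqrt{\log d}\,\big).$$
Here $c$ is absolute and $C_\kappa$ depends only on $\kappa$.

The lower bound is a bandwidth constraint. Applying (1) to two nearby states on one orbit limits how fast the time series can oscillate, and slowly oscillating signals cannot represent many well separated states. The upper bound shows that a function of the state can use nearly all of the available bandwidth.

## 2 Background and Related Work

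### 2.1 Embedding Theorems

Takens [14] treated manifolds. Sauer, Yorke and Casdagli [13] treated sets of finite box-counting dimension, and Barański, Gutman and Śpiewak [2] proved an almost sure version. Gutman, Jin and Tsukamoto [7] embedded flows topologically into a space of Lipschitz signals, and Gutman and Tsukamoto [8] used band-limited signals to embed minimal systems. These theorems do not bound distortion.

Casdagli, Eubank, Farmer and Gibson [4] studied noise amplification and the competition between redundancy and irrelevance. Yap and Rozell [17] bounded the distortion for linear systems with linear sensors, and Ng and Kutz [12] extended this to nonuniform sampling. The closest work is [5]. Its result for strange attractors requires tangent-space regularity in addition to large stable rank. Hart [9] obtained isometric embeddings, in the Riemannian sense, by designing a reservoir, which gives more freedom than a delay map has.

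### 2.2 Related Methods

Our lower bound uses a case of Talagrand's ellipsoid theorem [15], which we reprove. Encoding one scale at a time goes back to Assouad [1]. We use Gaussian kernels, random projections and Lipschitz extension as in nonlinear dimension reduction [3, 6], and spans of nets as in [10]. Our local clocks adapt Whitney's construction of cross-sections by integration along orbits [16].

The difficulty specific to delay maps is that all coordinates must be time shifts of one measurement function.

### 2.3 Standard Tools

We use Hoeffding's inequality and two other standard facts.

*Kirszbraun's theorem.* A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

*The Johnson–Lindenstrauss lemma* [11]. Let $Y$ be a finite subset of a Hilbert space and let $J\ge C\log(2|Y|)$. With probability at least $3/4$, a normalized Gaussian linear map into dimension $J$ multiplies every distance in $Y$ by a factor between $3/4$ and $5/4$.

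## 3 Main Result

### 3.1 Chaining Dimension

Define
$$\Delta=\frac2R\,\inf_{(A_n)}\ \sup_{x\in\mathbb A}\Big(\sum_{n\ge0}4^n\operatorname{dist}(x,A_n)^2\Big)^{1/2},$$
where $A_n\subset\mathbb A$, $|A_0|=1$ and $|A_n|\le2^{2^n}$. This is the version of $\gamma_{1,2}$ defined through approximating sets, normalized so that $\Delta\ge1$.

Let $\mathcal N(s)$ be the least size of an $s$-net in $\mathbb A$. The *covering exponent* $d$ is the least number $d\ge2$ such that
$$\mathcal N(s)\le(2R/s)^d\qquad(0<s\le R).$$
Comparing volumes gives $d\le2N$. Taking each $A_n$ to be an optimal net gives the upper bound in
$$c\sup_{0<s\le R}\frac sR\log\mathcal N(s)\ \le\ \Delta\ \le\ Cd.\tag{2}$$
The lower bound follows by keeping one term of the sum.

### 3.2 Main Result

**Theorem 3.1 (Unavoidable distortion).** *There are absolute constants $c,C>0$ with the following property. For every flow as in Section 1.2, with or without equilibria, every delay-coordinate map with $p$ sensors, window $\tau$ and distortion $K$ satisfies*
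$$\Delta\le Cp\,\big(KL\tau+\log(2K)\big).\tag{3}$$
*In particular,*
$$K_p(\tau)\ge c\,\frac{\Delta}{pL\tau}\qquad\text{whenever }L\tau\ge e^{-c\Delta/p}.$$

**Theorem 3.2 (Attainable distortion).** *Suppose that the flow has no equilibria, $1\le p\le\Delta$ and $0<\tau\le1/L$. There is a Lipschitz function $h:\mathbb A\to\mathbb R^p$ such that $F_{h,\tau/M,M}$ has distortion at most*
$$C_\kappa\Big(\frac{\Delta}{pL\tau}+\sqrt{\log d}\Big)$$
*for every $M\ge C_\kappa(N/(L\tau))^{C}$. Here $C$ is absolute and $C_\kappa$ depends only on an upper bound for $\kappa$.*

The proofs are in Appendices A and B. When the hypotheses of both theorems hold and $\Delta/(pL\tau)\ge\sqrt{\log d}$, they determine $K_p(\tau)$ up to a factor depending only on $\kappa$.

### 3.3 Observations and Interpretation

**Remark 3.1 (Strange attractors).** By (2), one sensor achieves distortion at most $C_\kappa d$ for every flow without equilibria. Tangent dimension, reach, geodesic regularity and ambient dimension do not enter this bound.

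**Remark 3.2 (Redundancy and multiple sensors).** In the range where the bounds match, the optimal distortion depends on $p$ and $\tau$ only through $p\tau$, up to constants. Shortening the window by a given factor has the same cost as reducing the number of sensors by that factor.

**Remark 3.3 (Equilibria).** Theorem 3.2 needs some restriction on equilibria. On a circle of equilibria a scalar delay map only repeats one number, so it cannot be a continuous injection.

**Remark 3.4 (The sensor).** The sensor is built from $\mathbb A$ and the flow. It writes features of the state onto different frequencies of the time series. This calls for a clock, but a flow need not have a global phase. We therefore use about $\Delta$ local clocks, a fixed fraction of which keep exact time near any given state. Theorem 3.2 makes no claim about a sensor fixed in advance.

### 3.4 Extensions to Long Windows

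Long windows can help for some linear systems [17]. The next two results, proved in Appendix G, give cases where they help little.

**Theorem 3.3 (An obstruction for all windows).** *Consider the flow $z\mapsto e^{it}z$ on the unit sphere of $\mathbb C^n$. For all $h,T,M$, the distortion with $p$ sensors is at least $2\lfloor(n-1)/p\rfloor+1$. For one sensor it is at least $2n-1$, the dimension of the sphere.*

This flow is isometric and has $\kappa=2$ and $d\le4n$. Combining it with Remark 3.1 gives the following.

**Corollary 3.1.** *Let $d_*\ge4$. Among flows with $\kappa\le2$ and covering exponent at most $d_*$, the supremum of $\inf_\tau K_1(\tau)$ lies between $cd_*$ and $Cd_*$, with absolute constants.*

**Proposition 3.1 (Irrelevance).** *Suppose that some $x\ne y$ in $\mathbb A$ satisfy $|x_t-y_t|\le Be^{-\lambda|t|}|x-y|$ for all $t\in\mathbb R$, with $\lambda>0$. Then*
$$\inf_{\tau>0}K_p(\tau)\ge\frac{c\,\Delta}{p\,\big(1+(L/\lambda)\log(2B\Delta)\big)}.$$

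## 4 Examples

### 4.1 Moment Curve

Take the curve $t\mapsto(e^{2\pi ikt})_{0\le k<n}$ studied in [5], with $n\ge2$ and $L=2\pi n$. Its diameter is of order $\sqrt n$, and its speed and length are of order $n^{3/2}$. Hence $\kappa\le C$ and $d\le C\log n$. The points with $t=j/n$ are orthogonal, so (2) gives $\Delta\asymp\log n$. Therefore
$$K_1(\tau)\asymp\frac{\log n}{L\tau}\qquad(n^{-c}\le L\tau\le1).$$
Thus the dimension of a manifold does not determine its optimal distortion.

### 4.2 Modes with Decaying Amplitudes

Fix $1/2<a<3/2$. Let $\mathbb A=\{z\in\mathbb C^n:|z_k|=k^{-a}\}$, and let $\dot z_k=i\omega_kz_k$ with arbitrary $\omega_k\in[1,2]$. With $L=2$, we have $R\asymp1$ and $\kappa\le4$.

Since $\sum k^2|z_k|^2\asymp n^{3-2a}$, Lemma A.1 gives $\Delta\lesssim n^{3/2-a}$. Sign patterns supply $e^{cn}$ points at mutual distances at least $cn^{1/2-a}$, so (2) gives the reverse inequality. Hence $K_1(1/2)\asymp n^{3/2-a}$, with constants depending only on $a$.

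## 5 Conclusions and Open Problems

For flows without equilibria, in the range of Section 3.2, the optimal distortion is $\Delta/(pL\tau)$ up to constants and an additive term of order $\sqrt{\log d}$. Three questions remain.

- Is the additive term necessary? It comes from encoding separately a number of scales that is logarithmic in $d$.
- What replaces the bound near a hyperbolic equilibrium, such as the one in the Lorenz attractor?
- How many delays are needed to approach the optimal distortion? We have not optimized the polynomial in Theorem 3.2.

## Appendix A. Proof of Theorem 3.1

In Appendices A–F we rescale space and time so that $R=L=1$, and we translate so that $0\in\mathbb A$. Time averages of $X$ along an orbit tend to zero, and $X(\mathbb A)$ has diameter at most $1$. Hence $|X|\le1$.

**Lemma A.1.** *There are finite sets $T_n\subset\ell_2$ with $\log|T_n|\le C2^n$ such that $\sum_n4^n\operatorname{dist}(y,T_n)^2\le C$ whenever $\sum_{i\ge1}i^2y_i^2\le1$.*

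*Proof.* Let $y^{(j)}$ be the block with indices $2^j\le i<2^{j+1}$, and put $\alpha_j=2^j|y^{(j)}|$. Then $\sum\alpha_j^2\le1$. Let $b_n$ be the least element of $\{2^{-n},\dots,\frac12,1\}$ that is at least $\max_{j\le n}2^{j-n}\alpha_j$.

For $j\le n$ we have $|y^{(j)}|\le2^{n-2j}b_n$. Approximate this block within $2^{j-2n}b_n$, using a fixed net of at most $(3\cdot8^{n-j})^{2^j}$ points, and set the later blocks to zero. There are $n+1$ possible values of $b_n$, so the set $T_n$ of all outcomes has the stated size. Moreover,
$$2^n\operatorname{dist}(y,T_n)\le2b_n+\sum_{j>n}2^{n-j}\alpha_j\le C\Big(2^{-n}+\sum_j2^{-|n-j|}\alpha_j\Big).$$
Young's inequality finishes the proof. ∎

Assume (1) and write $F(x)=(s_0,\dots,s_{M-1})$ with $s_j\in\mathbb R^p$. Then
$$\sum_{j<M-1}|s_{j+1}-s_j|^2\le|F(x_{-T})-F(x)|^2\le K^2T^2.$$
The discrete cosine basis diagonalizes the form on the left. Its eigenvalues are $4\sin^2(\pi k/2M)\ge4k^2/M^2$ for $0\le k<M$, each with multiplicity $p$. In this basis, $F(x)$ consists of $p$ coordinates in a fixed ball of radius $K$ and further coordinates $y_i$ with $\sum i^2y_i^2\le(pK\tau)^2$.

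The ball has a $3Ke^{-2^n/p}$-net of size at most $e^{C2^n}$. Take its product with $pK\tau\,T_n$, and replace each point of the product by a nearest point of $F(\mathbb A)$. By (1), the preimages form sets $A'_n\subset\mathbb A$ with $\log|A_n'|\le C2^n$ and
$$\operatorname{dist}(x,A_n')\le2\operatorname{dist}(y,pK\tau\,T_n)+\min\big(1,6Ke^{-2^n/p}\big).$$
Shift $n$ by an absolute constant and use single points for the initial sets. The resulting sequence is admissible in the definition of $\Delta$, and summing gives (3).

Finally, suppose that $\tau\ge e^{-c\Delta/p}$ and $K<c\Delta/(p\tau)$. Then $\log(2K)\le3c\Delta/p$, and (3) gives $\Delta\le4Cc\Delta$. This is impossible for small $c$. ∎

## Appendix B. Proof of Theorem 3.2

In Appendices B–F, constants may depend on $\kappa$. For $z\in\mathbb C^J$ we write $\|z\|=J^{-1/2}|z|$. Put $t_0=1/(4\kappa)$. Gronwall's inequality and the bound $|x_t-x-tX(x)|\le t^2/2$ give
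$$e^{-|t|}|x-y|\le|x_t-y_t|\le e^{|t|}|x-y|,\tag{4}$$
$$\frac{|t-t'|}{2\kappa}\le|x_t-x_{t'}|\le|t-t'|\qquad(|t|,|t'|\le2t_0).\tag{5}$$

### B.1 Ingredients

The four lemmas below are proved in Appendices C–F.

**Lemma B.1 (Local clocks).** *There are a power of two $m\le C\Delta$, a constant $c_1>0$ and maps $\theta,w:\mathbb A\to[0,1]^m$ such that:*

1. *$\|\theta(x)-\theta(y)\|+\|w(x)-w(y)\|\le C|x-y|$.*
2. *$\frac{d}{dt}\theta_k(x_t)=1$ whenever $w_k(x_t)>0$.*
3. *If $|x-y|\le c_1$, then at least $c_1m$ indices $k$ satisfy $w_k(x_t)=w_k(y_t)=1$ for all $|t|\le c_1$.*

We extend the clock index periodically modulo $m$ and define *carriers* $c_{k,\omega}=w_ke^{i\omega\theta_k}$. By property 2, the derivative of $e^{-i\omega t}c_{k,\omega}(x_t)$ has modulus $|\frac d{dt}w_k(x_t)|$ almost everywhere. Property 1 and Minkowski's inequality therefore give
$$|c_{k,\omega}(x_t)-e^{i\omega t}c_{k,\omega}(x)|\le V_k(x,t),\qquad\|V(x,t)\|\le C|t|,\tag{6}$$
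with $V$ independent of $\omega$.

Next we define amplitudes. Choose admissible sets $A_n$ with $\sum4^n\operatorname{dist}(x,A_n)^2\le\Delta^2$ for all $x$. Let $n_0$ be least with $2^{n_0}\ge\Delta$. For $n\ge n_0$, put
$$r_n(x)=\min_{z\in A_n,\ t\in\mathbb R}\big(|x-z_t|+4^{-n}e^{|t|}\big),$$
$$\rho_n(x)=4^{n_0-n}+p\tau2^{-n}+\sum_{j=n_0}^n4^{j-n}r_j(x).$$
Each $\rho_n$ is $2$-Lipschitz. The definitions, (4) and $p\tau\le\Delta$ give
$$\rho_n(x_t)\le e^{|t|}\rho_n(x),\qquad\rho_{n+1}\ge\rho_n/4,\qquad4^{n_0-n}\le\rho_n\le C2^{n_0-n}.\tag{7}$$
Since $r_n\le\operatorname{dist}(\cdot,A_n)+4^{-n}$, Young's inequality gives, for every $n_1>n_0$,
$$\sum_{n=n_0}^{n_1}4^n\rho_n(x)^2\le C\big(\Delta^2+p^2\tau^2n_1\big).\tag{8}$$

**Lemma B.2 (Features at one scale).** *There are constants $\delta\in(0,1/4)$ and $\Lambda$, the latter a power of two, with the following property. Let $n\ge n_0$, $J_n=\Lambda2^n$ and $0<s\le1$. Then $m$ divides $J_n$, and there are $\nu_s\in(0,1/s]$ and $u=u^{n,s}:\mathbb A\to\mathbb C^{J_n}$ with $|u_k|\le1$ such that*
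$$\|u(x)-u(y)\|\le C|x-y|/s,\qquad\|u(x_t)-e^{i\nu_st}u(x)\|\le C|t|.$$
*Moreover, if $s\le|x-y|\le2s$ and $\rho_n(x),\rho_n(y)\le2\delta s$, then*
$$\frac1{J_n}\sum_{k\le J_n:\ w_k(x)=1}|u_k(x)-u_k(y)|^2\ge c.\tag{9}$$

**Lemma B.3 (Features for all small scales).** *Let $0<\zeta\le1/d$. There are at most $4N$ functions $f_1,f_2,\ldots:\mathbb A\to[0,\infty)$ such that $f=(f_j)$ is $C$-Lipschitz,*
$$\sum_jj^2\sup f_j^2\le C\zeta^2,$$
*and $|f(x)-f(y)|\ge c|x-y|$ whenever $|x-y|\le\zeta^5$.*

The last ingredient combines features into a measurement function. Fix a smooth even $\chi\ge0$, supported in $[-1,1]$, with integral $1$. Let $\ell=\epsilon\tau$ with $0<\epsilon\le1/4$, and let $\chi_\ell(t)=\chi(t/\ell)/\ell$.

A *channel* $e$ consists of a sensor index, a frequency $\omega_e>0$ and a Lipschitz function $B_e:\mathbb A\to\mathbb C$. Given finitely many channels, define each component of $h_0$ by
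$$h_{0,j}(x)=2\operatorname{Re}\sum_{e\text{ on sensor }j}\int\chi_\ell(t)e^{-i\omega_et}B_e(x_t)\,dt.\tag{10}$$
For a fixed pair $x,y$, set
$$D(t)=h_0(x_t)-h_0(y_t),\qquad\mathcal D^2=\frac1\tau\int_{-\tau/2}^{\tau/2}|D(t)|^2dt,$$
$$b_e(t)=B_e(x_t)-B_e(y_t),\qquad\tilde b_e=\int(\chi_\ell*\chi_\ell)(t)e^{-i\omega_et}b_e(t)\,dt.$$
Call $e$ *live* if $B_e(x_t)$ or $B_e(y_t)$ is nonzero for some $|t|\le1$. A subscript $Q$ restricts a vector to a set $Q$ of channels.

**Lemma B.4 (Multiplexing).** *Suppose that, on each sensor, every interval of length $1/\ell$ contains the frequencies of at most two live channels. Then*
$$\mathcal D\le C\sup_{|t|\le1}|b(t)|.\tag{11}$$
*Let $g_2\ge g_1\ge1/\ell$, and let $Q$ be a set of channels with frequencies at least $g_2$. Suppose that distinct channels of $Q$ on the same sensor are at least $g_1$ apart in frequency, and that all other live channels are at least $g_2$ away from those of $Q$. Then*
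$$|\tilde b_Q|\le C\Big(\epsilon^{-1/2}\mathcal D+(\ell g_1)^{-3}\sup_{|t|\le1}|b_Q(t)|+(\ell g_2)^{-3}\sup_{|t|\le1}|b(t)|\Big).\tag{12}$$
*The constants in this lemma are absolute.*

### B.2 Construction of the Sensor

By discarding at most half of the sensors, we may assume that $p$ is a power of two. We will choose $\epsilon$ small, then $\Omega$ large, and finally $\Gamma$ large, all depending only on $\kappa$. Put
$$W_n=\frac{1000\,\Omega J_n}{p\ell},\qquad H=\Big(\frac{\Gamma d}{\tau}\Big)^2,\qquad\zeta=\frac1{Hm},\qquad\sigma=\zeta^7.$$
Let $n_1$ be least with $\sup\rho_{n_1}\le\delta\sigma$. By (7), $2^{n_1}\le C\Delta/\sigma$. Hence $n_1\le C\log(\Gamma d/\tau)$, with $C$ independent of $\Gamma$.

We use the frequency intervals
$$I_{n,\mu}=[\mu W_n,\ 1.01\,\mu W_n],\qquad n\ge n_0,\quad\mu\in\{1,3,\dots,21\}.$$
Distinct numbers $\mu2^n$ differ by a factor of at least $22/21$. Thus $I_{n,\mu}$ is at distance at least $0.03\,\mu W_n$ from every other interval.

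**Pilot bands.** Let $n_0\le n\le n_1$ and $1\le k\le J_n$. On sensor $k\bmod p$, place a channel with frequency and function
$$\omega_{n,k}=W_n+\lceil k/p\rceil\Omega/\ell\in I_{n,1},\qquad P_{n,k}=J_n^{-1/2}\rho_n\,c_{k,\omega_{n,k}}.$$

**Data bands.** Fix a Lipschitz function $\eta$ with values in $[0,1]$, equal to $1$ on $[1/8,2]$ and supported in $[1/16,4]$. For $s=2^{-j}$ with $j\ge0$, let $\mu=3+2(j\bmod9)$. For the same $n,k$ and on the same sensor, place a channel with frequency $\mu\omega_{n,k}+\nu_s$ and function
$$Z_{n,s,k}=J_n^{-1/2}\rho_n\,c_{k,\mu\omega_{n,k}}\ \eta\Big(\frac{\rho_n}{\delta s}\Big)\,u_k^{n,s}.$$
We keep only the scales with $4\delta s\ge p\tau2^{-n}$, since the others give zero functions. Then $\nu_s\le W_n/1000$, so the band lies in $I_{n,\mu}$.

**Fine channels.** List the multiples of $H$ in $\bigcup_nI_{n,21}$ as $\omega'_1<\omega_2'<\cdots$. For large $\Gamma$ we have $H\ge W_{n_0}$, and so $H\le\omega'_q\le CHq$. Take $f$ from Lemma B.3 and define
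$$\pi_k(x)=\phi_{-\theta_k(x)}(x).$$
For $1\le k\le m$, place on the first sensor the functions
$$\frac{c_{k,\omega'_k}}{\sqrt m\,\omega_k'}\qquad\text{and}\qquad\frac{f_j\circ\pi_k}{\sqrt m}\;c_{k,\omega'_{jm+k}}\quad(j\ge1),$$
each at the frequency of its carrier.

Define $h_0$ by (10). By (7), two scales whose data functions at level $n$ are nonzero on the same segment $\{x_t:|t|\le1\}$ differ by a factor of at most $64e^2<2^9$. Hence each segment activates at most one data band in each interval. The first hypothesis of Lemma B.4 therefore holds for every pair.

The inequalities (7) and Lemma B.3 also give
$$\sum_e|B_e(x)|^2\le C,\tag{13}$$
with $C$ independent of $\epsilon,\Omega,\Gamma$.

### B.3 The Upper Estimate

By Lemma B.1,
$$|P_n(x)-P_n(y)|\le C\big(1+W_n\rho_n(x)\big)|x-y|.$$
The same bound holds for a data band. Indeed, the additional factor $\eta u$ has coordinates bounded by $1$ and Lipschitz constant $C/s$ for $\|\cdot\|$. If the band is nonzero at $x$ or $y$, then $\min(\rho_n(x),\rho_n(y))\le s$, and we apply the product rule with this smaller amplitude. At each level, only a bounded number of data bands are nonzero at $x$ or $y$.

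For the fine channels, use
$$|\pi_k(x)-\pi_k(y)|\le C|x-y|+|\theta_k(x)-\theta_k(y)|$$
and $\sum_j(Hmj)^2\sup f_j^2\le C$. These show that the fine channels together form a $C$-Lipschitz map. Summing over levels with (8), and then applying (4) and (11), we obtain
$$\mathcal D+\sup_{|t|\le1}|b(t)|\le K_0|x-y|,\qquad K_0=C\Big(\frac\Delta{p\tau}+\sqrt{n_1}\Big).\tag{14}$$
This constant may depend on $\epsilon$ and $\Omega$, but not on $\Gamma$.

### B.4 The Lower Estimate When $|x-y|\ge\sigma$

Let $n$ be least with $\max(\rho_n(x),\rho_n(y))\le\delta|x-y|$. Then $n_0<n\le n_1$. We may assume that the maximum is $\rho=\rho_n(x)$. By (7), $\rho>\delta|x-y|/4$.

We claim that some band $Q$ at level $n$ satisfies $|b_Q(0)|\ge c\rho$ and is the only live band in its interval.

Suppose first that $\rho_n(y)\le\rho/2$. A fraction at least $c_1$ of the indices has $w_k(x)=1$. For these,
$$|P_{n,k}(x)|-|P_{n,k}(y)|\ge J_n^{-1/2}\rho/2,$$
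so the pilot band has the required property.

Otherwise, choose a dyadic $s$ with $s\le|x-y|<2s$. The cutoff $\eta$ equals $1$ at both points, so no other data band in the same interval is live. The map $re^{i\alpha}\mapsto re^{i\mu\alpha}$ is $\mu$-Lipschitz. Consequently, if $w_k(x)=1$,
$$J_n^{-1/2}\rho\,|u_k(x)-u_k(y)|\le|Z_{n,s,k}(x)-Z_{n,s,k}(y)|+\mu|P_{n,k}(x)-P_{n,k}(y)|.$$
By (9), either this data band or the pilot band proves the claim.

By (6), (7) and Lemma B.2, the vector $(e^{-i\omega_et}b_e(t))_{e\in Q}$ is within $C|t|\rho$ of $b_Q(0)$ for $|t|\le1$. Thus $|\tilde b_Q-b_Q(0)|\le C\epsilon\rho$.

Apply (12) with $g_1=\Omega/\ell$ and $g_2=0.03W_n$. We have $\sup|b_Q|\le C\rho$. By (13), (7) and $p\le2^{n_0}$,
$$(\ell g_2)^{-3}\sup|b|\le C\Omega^{-3}8^{n_0-n}\le C\Omega^{-3}\rho.$$
Therefore
$$c\rho\le C\epsilon^{-1/2}\mathcal D+C(\epsilon+\Omega^{-3})\rho,$$
with constants independent of $\epsilon,\Omega,\Gamma$. Choose $\epsilon\le c_1/2$ and $\Omega$ so that the last term is at most $c\rho/2$. This gives $\mathcal D\ge c|x-y|$.

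### B.5 The Lower Estimate When $|x-y|<\sigma$

For large $\Gamma$ we have $\sigma\le c_1$. Let $Q$ consist of the fine channels whose clocks satisfy property 3 of Lemma B.1. For these clocks, $\pi_k$ is constant along both orbits during $|t|\le2\ell$, and the carriers rotate at exactly their frequencies. Hence $\tilde b_Q=b_Q(0)$.

Both $|\theta_k(x)-\theta_k(y)|$ and $|\pi_k(x)-\pi_k(y)|$ are at most $C\sqrt m\,\sigma$, which is at most $\zeta^5$ for large $\Gamma$. In particular, $\omega'_k|\theta_k(x)-\theta_k(y)|\le1$.

Compare phases in the first fine channel of clock $k$, and compare moduli in the others. By Lemma B.3, this clock contributes to $|b_Q(0)|^2$ at least
$$\frac cm\Big(|\theta_k(x)-\theta_k(y)|^2+|\pi_k(x)-\pi_k(y)|^2\Big)\ge\frac cm|x-y|^2.$$
The last step uses $x=\phi_{\theta_k(x)}(\pi_k(x))$. Thus $|\tilde b_Q|\ge c|x-y|$.

Apply (12) with $g_1=g_2=H/50$. By (14), the two error terms are at most
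$$C(\ell H)^{-3}K_0|x-y|\le C\Gamma^{-1}|x-y|.$$
For large $\Gamma$ we again obtain $\mathcal D\ge c|x-y|$.

### B.6 Sampling

We have shown that $c|x-y|\le\mathcal D\le K_0|x-y|$ for all pairs. Since $\sqrt{n_1}\le C(\sqrt{\log d}+1/\tau)$ and $p\le\Delta$, the constant $K_0$ has the required size.

The number of channels, the largest frequency and $K_0$ are each at most $C(N/\tau)^{C'}$, with $C'$ absolute. Differentiating the filters in (10) bounds $|D(t)|$ and $|D'(t)|$ on the window by a quantity of the same form times $|x-y|$.

For $M$ as in the theorem, the Riemann sum $M^{-1}\sum_{j<M}|D(\tau/2-j\tau/M)|^2$ is therefore within a factor $2$ of $\mathcal D^2$, uniformly in $x,y$. The measurement function $h=h_0\circ\phi_{\tau/2}$ completes the proof. ∎

## Appendix C. Proof of Lemma B.1

Let $g_k(z)=\langle\xi_k,z\rangle+\xi'_k$, where the $\xi_k$ and $\xi_k'$ are independent standard Gaussian vectors and scalars. Suppose that $z,z'\in\mathbb A$ and $|z-z'|\ge t_0/(2\kappa)$. The covariance matrix of $(g_k(z),g_k(z'))$ has bounded entries and determinant at least $|z-z'|^2$. Hence the event
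$$g_k(z)\ge4,\qquad g_k(z')\le-4\tag{15}$$
has probability at least $4c_0$, for some $c_0=c_0(\kappa)>0$.

Take an $\epsilon_0$-net $Y$, where $\epsilon_0$ is a small constant fixed below. By (2), we may assume $\log|Y|\le C\Delta/\epsilon_0$. Apply Hoeffding's inequality and the Johnson–Lindenstrauss lemma. They give a power of two $m\le C\Delta$ and a choice of $g=(g_k)_{k\le m}$ such that:

- $g$ is $2$-Lipschitz on $Y$ for the norm $\|\cdot\|$;
- every pair in $Y$ at distance at least $t_0/(2\kappa)$ satisfies (15) for at least $2c_0m$ indices.

Replace $g$ by a Kirszbraun extension of $g|_Y$. Write $[a]=\min(1,\max(0,a))$ and define
$$\theta_k(x)=\int_{-t_0}^{t_0}[g_k(x_t)]\,dt,\qquad w_k(x)=[g_k(x_{t_0})-1]\,[-g_k(x_{-t_0})].$$
Property 1 follows from (4). The derivative of $\theta_k$ along the flow is $[g_k(x_{t_0})]-[g_k(x_{-t_0})]$, which equals $1$ wherever $w_k>0$. This is property 2.

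For property 3, choose $z,z'\in Y$ within $\epsilon_0$ of $x_{t_0}$ and $x_{-t_0}$. By (5), they are at least $t_0/(2\kappa)$ apart when $\epsilon_0$ is small.

Let $E_k$ be the largest deviation of $g_k$ from $g_k(z)$ on the arcs $x_{t_0+t}$ and $y_{t_0+t}$, $|t|\le c_1$. Define $E_k'$ in the same way at $-t_0$, using $z'$. Integrating derivatives along the arcs and using Minkowski's inequality gives
$$\|E\|+\|E'\|\le C(\epsilon_0+c_1).$$
For small $\epsilon_0$ and small $c_1\le c_0$, at most $c_0m$ indices have $\max(E_k,E_k')>2$. Every remaining index that satisfies (15) has the required property. ∎

## Appendix D. Proof of Lemma B.2

**Step 1: a feature with values in a Hilbert space.** Put $\nu_s=1/(16\kappa s)$. We construct a map $\Phi$ such that
$$|\Phi|\le C,\qquad|\Phi(x)-\Phi(y)|\le C|x-y|/s,\qquad|\Phi(x_t)-e^{i\nu_st}\Phi(x)|\le C|t|,\tag{16}$$
and such that $|\Phi(x)-\Phi(y)|\ge c_2>0$ when $s\le|x-y|\le2s$.

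Let $a=\alpha s$, where $\alpha\le t_0$ is a small constant. The Gaussian kernel is positive definite, so there is a map $\Psi$ into a complex Hilbert space with $\langle\Psi(x),\Psi(y)\rangle=e^{-|x-y|^2/a^2}$. With $\psi(t)=\max(0,1-|t|/t_0)$, set
$$\Phi_\nu(x)=a^{-1/2}\int\psi(t)e^{-i\nu t}\Psi(x_t)\,dt,\qquad\Phi=\Phi_{\nu_s}.$$
Then
$$\operatorname{Re}\langle\Phi_\nu(x),\Phi_\nu(y)\rangle=\frac1a\iint\psi(t)\psi(t')\cos\big(\nu(t-t')\big)e^{-|x_t-y_{t'}|^2/a^2}\,dt\,dt'.\tag{17}$$
By (5), with constants independent of $\alpha$,
$$c\le|\Phi_0|^2\le C,\qquad0\le|\Phi_0|^2-|\Phi|^2\le C\alpha^2.$$
The same computation with $\psi(\cdot-t)-\psi$ in place of $\psi$ gives the third bound in (16) for $|t|\le t_0$. For larger $|t|$, that bound follows from the first.

For the second bound we may assume $|x-y|\le a$. A mixed second difference of the Gaussian kernel is an average of its second derivatives. Hence, by (4) and (5),
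$$\big|\langle\Psi(x_t)-\Psi(y_t),\Psi(x_{t'})-\Psi(y_{t'})\rangle\big|\le C\frac{|x-y|^2}{a^2}e^{-c|t-t'|^2/a^2}$$
for $|t|,|t'|\le t_0$. Integration gives $|\Phi(x)-\Phi(y)|\le C|x-y|/a$.

Now suppose $s\le|x-y|\le2s$. Then $s/2\le|x_t-y_t|\le4s$ on the support of $\psi$.

- If $|t-t'|\le s/4$, then $|x_t-y_{t'}|\ge s/4$.
- If $|t-t'|\ge16\kappa s$, then $|x_t-y_{t'}|\ge|t-t'|/(4\kappa)$.

These two regions contribute $o(1)$ to (17) as $\alpha\to0$, uniformly in $s,x,y,\nu$. Elsewhere, $\nu_s|t-t'|\in[1/(64\kappa),1]$, so the cosine is at most $1-c$. Therefore
$$|\Phi(x)-\Phi(y)|^2\ge|\Phi_0(x)|^2+|\Phi_0(y)|^2-2(1-c)|\Phi_0(x)||\Phi_0(y)|-o(1).$$
Fixing $\alpha$ small completes Step 1.

**Step 2: reducing the dimension.** If no point satisfies $\rho_n\le2\delta s$, take $u=0$. Otherwise, every such point is within $2\delta s$ of some $z_t$ with $z\in A_n$ and $4^{-n}e^{|t|}\le2\delta s$. Round $t$ to a multiple of $4^{-n}$. This produces a set $Y\subset\mathbb A$, with $\log|Y|\le C2^n$, that approximates all such points within $4\delta s$.

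Let $Y'$ consist of the points of $\Phi(Y)$ multiplied by all roots of unity of order $\lceil1/\delta\rceil$. Take independent standard complex Gaussian linear functionals $\xi_k$ on the span of $Y'$, and put
$$G_k(v)=\frac{\xi_k(v)}{\max(1,|\xi_k(v)|)},\qquad v\in Y',\quad k\le J_n.$$
Suppose that $v,v'\in Y'$ and $|v-v'|\ge c_2/2$. With probability bounded below, both $|\xi_k(v)|$ and $|\xi_k(v')|$ are at most $1$ while $|\xi_k(v-v')|\ge c$. Thus $\mathbb E|G_k(v)-G_k(v')|^2\ge c$.

Take $\Lambda$ large, depending on $\delta$, so that $m$ divides $J_n$ and $J_n\ge C(m+\log|Y'|)$. By Hoeffding's inequality and a union bound, we can choose $G$ to be $2$-Lipschitz for $\|\cdot\|$ and to satisfy
$$\frac1{J_n}\sum_{k\bmod m\,\in S}|G_k(v)-G_k(v')|^2\ge c_3\tag{18}$$
for all such pairs and all sets $S$ of at least $c_1m$ residues. The constant $c_3$ does not depend on $\delta$.

Extend $G$ by Kirszbraun's theorem, project each coordinate onto the unit disc, and average:
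$$G^*(v)=\frac1{2\pi}\int_0^{2\pi}e^{-i\vartheta}G(e^{i\vartheta}v)\,d\vartheta.$$
The map $G^*$ is $2$-Lipschitz, has coordinates of modulus at most $1$, and commutes with multiplication by $e^{i\vartheta}$. On $Y'$ it is within $C\delta$ of $G$, because $G|_{Y'}$ commutes with the chosen roots of unity.

Set $u=G^*\circ\Phi$. The two upper bounds follow from (16). For $x,y$ as in (9), apply (18) to the images of their approximants in $Y$, with $S=\{k:w_k(x)=1\}$. All approximation errors are at most $C\delta$, so (9) holds for small $\delta$. ∎

## Appendix E. Proof of Lemma B.3

Put $s=\zeta^{10}$. Let $V_0=\{0\}$, and let $V_j$ be the span of $V_{j-1}$ and a minimal $s^j$-net of $\mathbb A$. Let $\Pi_j$ be the orthogonal projection onto $V_j\ominus V_{j-1}$. Only finitely many $\Pi_j$ are nonzero, and
$$\sum_j|\Pi_j(x-y)|^2=|x-y|^2,\qquad\operatorname{rank}\Pi_j\le s^{-2jd}.$$
If $|x-y|\le\zeta^5$, then $|\Pi_j(x-y)|\le2s^{j/2}$ for every $j$. For $j\ge2$, this holds because $\mathbb A$ lies within $s^{j-1}$ of $V_{j-1}$.

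Let $\beta_j=s^{6jd}$. Apply the Johnson–Lindenstrauss lemma to a $(\beta_j/16)$-net of $\Pi_j\mathbb A$, rescale, and extend by Kirszbraun's theorem. This gives a $2$-Lipschitz map $G_j$ that shrinks distances of at least $\beta_j$ in $\Pi_j\mathbb A$ by at most a factor $2$. Since $d^2\le s^{-1/5}$, its number of coordinates is at most
$$Cjd^2\log(1/s)\le Cs^{-j/4}.$$
If $G_j$ has more than $\operatorname{rank}\Pi_j$ coordinates, replace it by the identity.

To *wrap* a real coordinate $z$ at radius $r$, replace it by the two nonnegative functions
$$r\big(1+\cos(z/r)\big),\qquad r\big(1+\sin(z/r)\big).$$
Wrapping is $1$-Lipschitz, and it shrinks differences of size at most $r$ by at most a factor $2$.

Wrap the coordinates of $\Pi_jx$, in an orthonormal basis of the range of $\Pi_j$, at radius $\beta_j$. Wrap those of $G_j(\Pi_jx)$ at radius $4s^{j/2}$. Let $f$ collect the resulting functions. There are at most $4N$ of them, and $f$ is $C$-Lipschitz.

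Suppose $|x-y|\le\zeta^5$. If $|\Pi_j(x-y)|\le\beta_j$, the first family preserves this distance up to a constant. Otherwise the second family does. Summing over $j$ gives the lower bound.

Finally, all the functions are at most $8s^{1/2}$, and at most $Ct^{-1/2}$ of them have supremum at least $t$. Ordering them by decreasing supremum gives $\sup f_q\le C\min(q^{-2},s^{1/2})$. Hence
$$\sum_qq^2\sup f_q^2\le Cs^{1/4}\le C\zeta^2.\qquad∎$$

## Appendix F. Proof of Lemma B.4

We may treat each sensor separately and discard the channels that are not live. By (10),
$$D(t)=2\operatorname{Re}\sum_e\int\chi_\ell(t-u)e^{i\omega_e(t-u)}b_e(u)\,du.\tag{19}$$
Only times $|u|\le\tau/2+\ell$ affect the window, so we truncate $b_e$ to that interval. The hypothesis on frequencies gives
$$\sup_\xi\sum_e|\hat\chi(\ell(\xi-\omega_e))|^2\le C.$$
Plancherel's theorem and the Cauchy–Schwarz inequality now give (11).

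For $e\in Q$, put $z_e=\int\chi_\ell(t)e^{-i\omega_et}D(t)\,dt$. The Gram matrix of the test functions has entries bounded by $C\ell^{-1}(1+\ell|\omega_e-\omega_{e'}|)^{-4}$. By Schur's test,
$$|z|^2\le\frac C\ell\int_{-\ell}^{\ell}|D|^2\le C\epsilon^{-1}\mathcal D^2.$$

Insert (19) into $z_e$, regarding each conjugate term as a channel with frequency $-\omega_{e'}$. The diagonal term is $\tilde b_e$. Every other term, with frequency $\omega'$, integrates $b_{e'}(u)$ or its conjugate against a kernel of modulus
$$\Big|\int\chi_\ell(t)\chi_\ell(t-u)e^{i(\omega'-\omega_e)t}\,dt\Big|\le\frac C\ell\,\big(\ell|\omega'-\omega_e|\big)^{-4}\,\mathbf 1_{|u|\le2\ell}.$$
This bound follows from four integrations by parts.

Restricted to frequency differences of at least $g\ge1/\ell$, the matrix $(\ell|\omega'-\omega_e|)^{-4}$ has row and column sums at most $C(\ell g)^{-3}$. Apply Schur's test at each $u$. Use $g=g_1$ for the other channels of $Q$, and $g=g_2$ for the remaining channels and all conjugate terms. Integrating in $u$ proves (12). ∎

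## Appendix G. Proofs of Theorem 3.3 and Proposition 3.1

*Proof of Theorem 3.3.* Assume (1), so that $h$ is Lipschitz. Put
$$\hat h_k(z)=\frac1{2\pi}\int_0^{2\pi}h(e^{it}z)e^{-ikt}\,dt,\qquad q=\lfloor(n-1)/p\rfloor.$$
The map $(\hat h_1,\hat h_3,\dots,\hat h_{2q-1})$ is continuous and odd, and it has $2pq\le2n-1$ real components. By the Borsuk–Ulam theorem, it vanishes at some $z$. Since $h$ is real, the corresponding negative harmonics vanish there too.

Average (1) over the antipodal pairs on the orbit of $z$. Parseval's identity gives
$$4\le4M\sum_{k\text{ odd}}|\hat h_k(z)|^2.$$
The curve $t\mapsto F(e^{it}z)$ has speed at most $K$, so $M\sum_kk^2|\hat h_k(z)|^2\le K^2$. Every nonzero odd harmonic has $|k|\ge2q+1$. Hence $K\ge2q+1$. ∎

*Proof of Proposition 3.1.* Suppose $M\ge2$ and put $j=\lfloor M/2\rfloor$. Every sample in the delay vector at time $0$ occurs in the delay vector at time $jT$ or at time $(j-M)T$. Both times have absolute value at least $\tau/3$. Applying (1) to the given pair at these three times yields
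$$1\le2K^2B^2e^{-2\lambda\tau/3}.$$
Thus $\tau\le(3/\lambda)\log(2BK)$, and (3) gives
$$\Delta\le CpK\big(1+(L/\lambda)\log(2BK)\big).$$
If $M=1$, the map does not depend on $T$, and the same inequality follows by letting $T\to0$ in (3). This proves the claim when $K\le\Delta$, and the claim is immediate otherwise. ∎
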